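# THE INPUT GAUGE OF PRF ATTENTION IS NP-HARD TO APPROXIMATE WITHIN $N^{1-\varepsilon}$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

GMProp estimates the softmax kernel with positive random features (PRF). It learns a proposal for the features and an *input gauge*, a linear change of the query and key coordinates. We ask how close efficient training can come to the best such estimator on $N$ tokens. For a fixed gauge, the variance of the optimal proposal is attainable to any inverse-polynomial accuracy in polynomial time. The gauge is the obstacle. Unless P = NP, no polynomial-time algorithm finds a gauge whose second moment is always within a factor $N^{1-\varepsilon}$ of the best, when the head dimension is part of the input. The exponent is optimal, because a multiple of the identity is within a factor $2N$. The bound holds for one causal context with polynomially bounded norms. It also holds for one-token contexts with squared norms $O(\log N)$, the smallest order possible, and there the hardness extends to the log-kernel MSE. For independent queries and keys with such norms, we prove hardness within $N^{1/2-\varepsilon}$. The lower bounds allow every proposal and every coupling of the draws.

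## 1 INTRODUCTION

PRF attention replaces the kernel $\kappa(q,k)=e^{q^\top k}$ by an unbiased average of $m$ positive features (Choromanski et al., 2021). Its cost per token is proportional to $m$. GMProp (Anonymous, 2026) lowers the required $m$ in two ways. It samples the features from a learned Gaussian mixture, and it replaces $(q,k)$ by $(Aq,A^{-\top}k)$ for a learned invertible matrix $A$, the gauge.

**Optimizing the proposal.** For a fixed gauge, the variance-optimal proposal is explicit. Sernau et al. (2024) find it for independent queries and keys, and Theorem 1 of the GMProp paper finds it for any weighting of the pairs. That paper sets the optimum aside as a sampler because its normalizer has no closed form, and studies how Gaussian mixtures approach it.

**Optimizing the gauge.** Likhosherstov et al. (2023) obtain an asymmetric linear map in closed form, for an objective that depends on the first two moments of the data. GMProp starts from a similar formula and continues by gradient descent. The gauge improves every cell of its accuracy tables, but its theorems hold the gauge fixed. A flexible proposal changes the problem, since a gauge can now help by merging the data into a few clusters that may lie far apart.

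**What efficient training can guarantee.** We show that the normalizer costs only polynomial offline work, whereas the gauge is essentially as hard to approximate as it could be. Shrinking the queries always brings the required feature count down to $2N$. It is NP-hard to distinguish datasets where some gauge needs $N^{\varepsilon}$ features from datasets where every gauge needs $N^{1-\varepsilon}$. We prove this for one-token contexts with squared norms $O(\log N)$ (Theorem 1) and for one causal context with polynomial norms (Theorem 2). For independent queries and keys with squared norms $O(\log N)$, the gap we prove is $N^{1/2+\varepsilon}$ against $N^{1-\varepsilon}$ (Theorem 3).

These are worst-case results, in dimension up to $N^\varepsilon$. They concern kernel error under a single gauge shared by all features, as in GMProp.

## 2 PRELIMINARIES

**Pair laws.** A dataset consists of $N$ tokens $(q_i,k_i)\in\mathbb Q^d\times\mathbb Q^d$. A pair law $\mathcal P$ is a distribution on the pairs $(q_i,k_j)$. We use three:

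- The *causal* law is uniform on $j\le i$. It is GMProp's default for one context.
- The *diagonal* law is uniform on $j=i$. It is the same default for $N$ one-token contexts.
- The *independent* law is uniform on all $N^2$ pairs.

**Feature rules.** Let $\varphi_x$ be the density of $\mathcal N(x,I_d)$, and let $\phi^+_\omega(q)=e^{\omega^\top q-\|q\|^2/2}$. Under a gauge $A$, the *pair sum* is $x=Aq+A^{-\top}k$, and

$$\varphi_0(\omega)\,\phi^+_\omega(Aq)\,\phi^+_\omega(A^{-\top}k)=\kappa(q,k)\,\varphi_x(\omega).$$

An *$m$-feature rule* is a random list of points $\omega_i\in\mathbb R^d$ and weights $a_i\ge0$ such that $\mathbb E\sum_{i\le m}a_ih(\omega_i)=\int h$ for every measurable $h\ge0$. It may depend on the dataset and the gauge, and all pairs share it. Its estimate is

$$\hat\kappa=\kappa R,\qquad R=\sum_{i\le m}a_i\varphi_x(\omega_i),\qquad\text{so that }\mathbb ER=1. \tag{1}$$

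Importance sampling from a proposal $\psi$ is the case $a_i=1/(m\psi(\omega_i))$. The joint law of the draws is unrestricted, so stratified, orthogonal and simplex couplings are included.

**Objectives.** With expectations over the pair and the rule, the normalized variance and the log-kernel MSE are

$$\mathcal V=\frac{\mathbb E(\hat\kappa-\kappa)^2}{\mathbb E\kappa^2},\qquad \mathcal L_{\log}=\mathbb E\log^2R.$$

Define

$$f_A(\omega)=\sqrt{\mathbb E_{q,k}[\kappa^2\varphi_x(\omega)^2]},\qquad \Gamma(A)=\frac{(\int f_A)^2}{\mathbb E\kappa^2},\qquad \Gamma^*=\inf_A\Gamma(A). \tag{2}$$

By Theorem 1 of Anonymous (2026), the best proposal for $m$ i.i.d. draws is $\psi^*\propto f_A$, and it gives $\mathcal V=(\Gamma(A)-1)/m$. Thus $\Gamma(A)\ge1$ is the optimal normalized second moment of one draw. It measures the feature count that the gauge requires.

**Label Cover.** An instance is a bipartite graph with edge set $E$, a label set $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(v,w)$. A labeling $\ell$ satisfies $e$ if $\pi_e(\ell(v))=\ell(w)$. We use the following theorem (Arora et al., 1998; Raz, 1998; Feige, 1998).

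*For each $\eta>0$ there is a $\Delta$ such that, on instances with $|\Sigma|\le\Delta$ and all degrees at most $\Delta$, it is NP-hard to distinguish two cases: some labeling satisfies every edge, or no labeling satisfies more than an $\eta$ fraction.*

## 3 RESULTS

All proofs are in Appendix A.

### 3.1 WHAT CAN BE DONE EFFICIENTLY

**Proposition 1 (The optimal proposal is usable).** *Given the $P$ pair sums and their weights under a gauge $A$, and given $\delta>0$, one can draw an $m$-feature rule with*

$$1+\mathcal V\le(1+\delta)\Big(1+\frac{\Gamma(A)-1}{m}\Big)$$

*in an expected $O((m+1/\delta)P^{3/2}d)$ real operations and scalar random draws.*

Features are drawn before deployment, so this work adds nothing to the cost per token.

**Proposition 2 (Two untrained gauges).** *For every pair law, $\Gamma(\zeta I)\le2N$ whenever $\zeta>0$ and $\zeta\max_i\|q_i\|\le1/2$. If all squared norms are at most $\rho$, then $\Gamma(I)\le e^{4\rho}$.*

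A factor $2N$ is therefore always available. With squared norms $o(\log N)$, the identity is within a factor $N^{o(1)}$. The next theorem meets both limits.

### 3.2 HARDNESS OF THE GAUGE

Fix $\varepsilon\in(0,1/4)$. The constant $B$ below depends only on $\varepsilon$.

**Theorem 1 (Logarithmic squared norms).** *Consider datasets with $d\le N^\varepsilon$, squared norms at most $B\log N$ and $q_i^\top k_i=0$, under the diagonal law. It is NP-hard to distinguish the following cases.*

- ***Yes.*** *Some gauge with $\|A-I\|\le\varepsilon$ has $\Gamma(A)\le N^\varepsilon$. Under it, any $m\ge N^\varepsilon$ i.i.d. draws from a mixture of at most $N^\varepsilon$ unit-width Gaussians give $\mathcal V\le N^{-\varepsilon/5}$ and $\mathcal L_{\log}\le N^{-\varepsilon/5}$.*
- ***No.*** *Every gauge and every $m$-feature rule with $m\le N^{1-\varepsilon}$ have*

$$1+\mathcal V\ge\frac{N^{1-\varepsilon}}m,\qquad \mathcal L_{\log}\ge\frac14\log^2\frac{N^{1-\varepsilon}}m.$$

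The Yes estimator belongs to the GMProp family. Taking $m=1$ in the No case gives $\Gamma^*\ge N^{1-\varepsilon}$. Since $\kappa=1$ on every weighted pair, the theorem applies equally to the average relative variance.

**Theorem 2 (One causal context).** *For datasets with $d\le N^\varepsilon$ and norms polynomial in $N$, under the causal law, it is NP-hard to distinguish $\Gamma^*\le N^\varepsilon$ from the case where every gauge and every $m$-feature rule have $1+\mathcal V\ge N^{1-\varepsilon}/m$.*

### 3.3 INDEPENDENT QUERIES AND KEYS

The first two reductions let a key cancel part of its own query. Polynomial hardness survives without this dependence.

**Theorem 3 (Independent pairs).** *Consider datasets with $d\le N^\varepsilon$ and squared norms at most $B\log N$, under either the independent or the causal law. It is NP-hard to distinguish the following cases.*

- ***Yes.*** *Some diagonal gauge has $\Gamma(A)\le N^{1/2+\varepsilon}$.*
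- ***No.*** *Every gauge and every $m$-feature rule have $1+\mathcal V\ge N^{1-\varepsilon}/m$.*

**Corollary 1 (Training).** *Unless P = NP, no polynomial-time algorithm always returns a rational gauge with $\Gamma(A)\le N^{1-\varepsilon}\Gamma^*$ under the diagonal law, or under the causal law. Under the independent law, none achieves the factor $N^{1/2-\varepsilon}$.*

### 3.4 WHY THE GAUGE IS HARD

A gauge can erase a coordinate of the data from all pair sums, but it cannot erase every coordinate. We arrange that the surviving coordinates encode lists of labels. Each coordinate carries a random symbol, encoded so that different symbols cannot cancel. A consistent labeling then leaves few distinct pair sums, and long lists leave many.

We amplify this gap by running $\Theta(\log N)$ copies in orthogonal subspaces, which keeps the squared norms logarithmic. A dense gauge could mix the copies. However, its action is controlled by a matrix of norm below one. If the copies test pairwise independent edges, that matrix has almost no weight between the coordinates being tested.

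## 4 RELATED WORK

**Optimized random features.** Sernau et al. (2024) and Anonymous (2026) optimize the sampling law of a fixed feature map. Likhosherstov et al. (2023) optimize within families whose effective proposal is one Gaussian. We know of no earlier hardness result for optimizing the gauge and the proposal together.

**Limits of attention approximation.** Otsuka et al. (2026) determine the order of the minimax error of unbiased features on a ball. Opazo (2026) bounds the rank of nonnegative kernel attention. Those results show that small estimators can fail to exist, while ours show that a small estimator can exist and be hard to find. Alman & Song (2023) give conditional near-quadratic lower bounds for evaluating attention. Our bounds apply to the offline fit and allow it any polynomial running time.

**Techniques.** The clauses in Theorem 1 are a form of the set-cover gadget of Lund & Yannakakis (1994). Forcing a cover by linear equations follows Arora et al. (1997), and the pairwise independent sampling is that of Chor & Goldreich (1989). The packing constraints in Theorem 3 were suggested by the promise problems of Austrin et al. (2017). Lemma 2 is a Bhattacharyya-type bound, related in purpose to the sample-size bound of Chatterjee & Diaconis (2018). Proposition 1 is standard rejection sampling, with the envelope from Lemma 3 of Anonymous (2026).

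## 5 CONCLUSION

GMProp's proposal can be improved to the i.i.d. variance optimum by polynomial offline work. Unless P = NP, no efficient procedure for its gauge improves the worst-case exponent achieved by a scalar rescaling.

The hard instances have simple kernels, so the difficulty lies in tuning this family of estimators. We prove nothing about normalized attention outputs, next-token loss, or estimators with a different gauge for each feature. For independent queries and keys, the best approximation exponent lies between $1/2$ and $1$ and remains open.

## A PROOFS

### A.1 COVERING AND OVERLAP

**Lemma 1 (Covering).** *Suppose every pair sum lies within $3/4$ of one of $\mu_1,\dots,\mu_C$. Then $\Gamma(A)\le2C$, and $m$ i.i.d. draws from $\psi=C^{-1}\sum_c\varphi_{\mu_c}$ give $\mathcal V\le2C/m$. If also $\|x-\mu_c\|^2\le\rho$ for all pair sums $x$ and all $c$, then*

$$\mathcal L_{\log}\le 8C/m+(\rho+3)^2\sqrt{8C/m}.$$

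*Proof.* Fix a pair and let $R_1=\varphi_x(\omega)/\psi(\omega)$ with $\omega\sim\psi$. The identity $\int\varphi_x^2/\varphi_\mu=e^{\|x-\mu\|^2}$ gives $\mathbb ER_1^2\le Ce^{9/16}\le2C$. This proves the first two claims.

On $\{R\ge1/2\}$ we have $\log^2R\le4(R-1)^2$, which contributes at most $8C/m$. By Chebyshev's inequality, the complement has probability at most $8C/m$. Convexity gives

$$\mathbb E[1/R]\le\mathbb E[1/R_1]=\int\psi^2/\varphi_x\le e^\rho.$$

Hence $\Pr(-\log R>\rho+u)\le e^{-u}$, and the negative part of $\log R$ has $L^4$ norm at most $\rho+24^{1/4}\le\rho+3$. Cauchy–Schwarz bounds the remaining contribution. □

A *block* is a finite set of indexed pairs. Its *overlap* is $\mathcal E=\mathbb E\,e^{-\|x-x'\|^2/8}$, where $x,x'$ are the sums of two independent uniform pairs from the block.

**Lemma 2 (Overlap).** *For a uniform pair from a block and any $m$-feature rule, $\mathbb E\sqrt R\le\sqrt{m\mathcal E}$ and $\mathbb ER^2\ge1/(m\mathcal E)$.*

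*Proof.* Let $h$ be the average of $\sqrt{\varphi_x}$ over the block. Since $\int\sqrt{\varphi_x\varphi_{x'}}=e^{-\|x-x'\|^2/8}$, we have $\int h^2=\mathcal E$. Subadditivity of the root and Cauchy–Schwarz give

$$\mathbb E\sqrt R\le\mathbb E\sum_i\sqrt{a_i}\,h(\omega_i)\le\Big(m\,\mathbb E\sum_ia_ih(\omega_i)^2\Big)^{1/2}=\sqrt{m\mathcal E}.$$

The second claim follows from Hölder's inequality, $1=\mathbb ER\le(\mathbb E\sqrt R)^{2/3}(\mathbb ER^2)^{1/3}$. □

Summing over any disjoint blocks $\mathcal B$ on which $\kappa=1$, we obtain

$$1+\mathcal V\ge\frac{\Lambda(A)}m,\qquad \Gamma(A)\ge\Lambda(A),\qquad \Lambda(A):=\frac1{\mathbb E\kappa^2}\sum_{\mathcal B}\frac{\mathcal P(\mathcal B)}{\mathcal E(\mathcal B)}. \tag{3}$$

### A.2 THE EFFICIENT GUARANTEES

*Proof of Proposition 1.* Index the pairs by $j\le P$. Put $b_j=\sqrt{\mathcal P_j}\,\kappa_j$, $G=\sum_jb_j\varphi_{x_j}$, $Z_G=\sum_jb_j$ and $Z=\int f_A$. Then $G/\sqrt P\le f_A\le G$.

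Draw from the Gaussian mixture $G/Z_G$ and accept with probability $f_A/G$. Accepted points have law $\psi^*$. Each trial costs $O(Pd)$ and succeeds with probability $Z/Z_G\ge P^{-1/2}$. Collect $m$ accepted points $\omega_i$.

Let $\hat Z$ be the average of $Z_Gf_A/G$ over $\lceil\sqrt P/\delta\rceil$ fresh draws from $G/Z_G$. Then $\mathbb E\hat Z=Z$. Each term has second moment at most $Z_GZ\le\sqrt P Z^2$, so $\mathbb E\hat Z^2\le(1+\delta)Z^2$.

The weights $a_i=\hat Z/(mf_A(\omega_i))$ define a rule. Its estimate is the optimal i.i.d. estimate times the independent factor $\hat Z/Z$, which proves the bound. □

*Proof of Proposition 2.* For $A=\zeta I$, apply Lemma 1 with the $N$ centres $k_j/\zeta$. For $A=I$, the proposal $\varphi_0$ gives $\mathbb ER_1^2=e^{\|q+k\|^2}\le e^{4\rho}$. □

### A.3 TOOLS FOR THE REDUCTIONS

We write $\mathbf 1_j$ for a coordinate vector, and $S[W,W']$ for the submatrix with rows $W$ and columns $W'$.

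**Lemma 3 (Gauges as contractions).** *For a gauge $A$, put $M=A^\top A$, $S=(M-I)(M+I)^{-1}$ and*

$$y=(q+k)+S(q-k).$$

*Then $S$ is symmetric, $\|S\|<1$, and $x=O(I-S^2)^{-1/2}y$ for an orthogonal $O$. In particular, $\|x-x'\|\ge\|y-y'\|$. Every symmetric $S$ with $\|S\|<1$ arises from the gauge $A=((I+S)(I-S)^{-1})^{1/2}$.*

*Proof.* The map $M\mapsto S$ sends positive eigenvalues bijectively to $(-1,1)$, with inverse $M=(I+S)(I-S)^{-1}$. Polar decomposition gives $A=OM^{1/2}$ and $A^{-\top}=OM^{-1/2}$. Finally, $M^{\pm1/2}=(I-S^2)^{-1/2}(I\pm S)$. □

**Lemma 4 (An encoding without cancellation).** *Fix positive integers $D$, $s$, $n\ge2D^s$ and a finite alphabet $\Omega$. There are maps $\gamma_1,\dots,\gamma_D$ from $\Omega$ to the positive integers with the following property.*

*For a word $t\in\Omega^{D'}$ with $D'\le D$, write $\gamma(t)=(\gamma_j(t_j))_j$. Let $Y$ be any linear map on $\mathbb R^{D'}$, and call $j$ exposed if $\|Y\mathbf 1_j\|\ge1/D$. Let $t,t'$ be i.i.d. random words. Suppose the symbols of $t$ at some set of at most $s$ exposed coordinates determine a variable that is uniform on $n^r$ values, where $0\le r\le s$. Then*

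$$\mathbb E\exp\big(-\|Y\gamma(t)-Y\gamma(t')\|^2/16\big)\le n^{1-r}.$$

*Proof.* First treat all values of the maps $\gamma_j$ as distinct indeterminates. Fix $j$ and words $t^0,\dots,t^D$ whose $j$-th symbols are distinct. Form the matrix whose $i$-th row consists of $1$ and the entries of $\gamma(t^i)$ other than the $j$-th. It has $D+1$ rows and at most $D$ columns. It therefore has a nonzero left null vector $(c_i)$ whose entries are polynomials not involving $\gamma_j$.

The polynomial $\sum_ic_i\gamma_j(t^i_j)$ is nonzero, because the $\gamma_j(t^i_j)$ are distinct indeterminates. There are finitely many choices of $D'$, $j$ and the words. Choose positive integer values at which none of these polynomials vanishes. After normalization, every choice has real coefficients with

$$\sum_ic_i=0,\qquad\sum_ic_i\gamma(t^i)=\mathbf 1_j. \tag{4}$$

Choose $H>0$ with $e^{-H^2/16}\le n^{-s}$. Multiplying all the $\gamma_j$ by a large integer makes $\sum_i|c_i|<1/(DH)$ in every instance of (4).

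Now fix $t$ and consider the words $t'$ with $\|Y\gamma(t')-Y\gamma(t)\|\le H$. They show at most $D$ symbols at each exposed coordinate $j$, since otherwise (4) would give $\|Y\mathbf 1_j\|\le H\sum_i|c_i|<1/D$. These words therefore have probability at most $D^sn^{-r}$. The expectation is at most $D^sn^{-r}+n^{-s}\le n^{1-r}$. □

**Standing notation.** Each reduction fixes constants $\eta$ and $s$ that depend only on $\varepsilon$. Take $\Delta$ from the Label Cover theorem, put $D=4\Delta^22^\Delta$, and fix a prime $n\ge2(D+1)^s$. The encoding $\gamma$ is then a constant-size table built into the reduction. All implicit constants depend only on $\varepsilon$. By taking disjoint copies of the instance, we assume that $|E|$ is large.

Choose a prime $p\in[|E|,2|E|]$ and a map $\iota:\mathbb F_p\to E$ with at most two preimages per edge. Put $T=\lceil2\log_np\rceil$, so that $p^2\le n^T\le np^2$. The $p^2$ *tuples* are

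$$(e_1,\dots,e_T),\qquad e_l=\iota(\alpha+\beta l),\qquad(\alpha,\beta)\in\mathbb F_p^2.$$

In a uniform tuple, the edges are pairwise independent and identically distributed. Each equals a given edge with probability at most $2/|E|$.

The space $\mathbb R^d$ will have $T$ copies of $O(p)$ *main* coordinates and at most three *spare* coordinates. A *window* is a set of at most $D$ main coordinates. We apply $\gamma$ to a word on a window by ordering its coordinates.

**Lemma 5 (Localization).** *Let $(W_l)$ be random windows such that, for all main coordinates $i,j$, possibly equal,*

$$\sum_l\Pr(i\in W_l)=O(1/p),\qquad\sum_{l\ne l'}\Pr(i\in W_l,\ j\in W_{l'})=O(1/p^2).$$

*For each gauge, the following holds with probability $1-O(T/\sqrt p)$. The windows are disjoint, and any two pairs whose main parts are supported on the windows and have squared norms $O(T)$ satisfy*

$$\|x-x'\|^2\ge\frac12\sum_l\big\|u^+_{W_l}+S[W_l,W_l]\,u^-_{W_l}\big\|^2-1. \tag{5}$$

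*Here $u^\pm$ is the main part of $(q\pm k)-(q'\pm k')$. The spare coordinates may hold arbitrary values.*

*Proof.* The expected number of coordinates in two windows is $O(d/p^2)=O(T/p)$.

Let $F$ be the orthogonal projection onto the span of $\mathbf 1_i$ and $S\mathbf 1_i$ over the spare coordinates $i$. Then $\|F\|_{\mathrm F}^2\le6$, while $\|S\|_{\mathrm F}^2\le d$. With $W=\bigcup_lW_l$, the hypotheses give

$$\mathbb E\|F[W,[d]]\|_{\mathrm F}^2=O(1/p),\qquad\mathbb E\sum_{l\ne l'}\|S[W_l,W_{l'}]\|_{\mathrm F}^2=O(T/p).$$

By Markov's inequality, with the stated probability the windows are disjoint and both quantities are at most $p^{-1/2}$.

Put $\bar y=u^++Su^-$, which has norm $O(\sqrt T)$. The projection $I-F$ removes the contribution of the spare coordinates to $y-y'$. Lemma 3, followed by restriction to $W$, gives

$$\|x-x'\|\ge\|(I-F)\bar y\|\ge\Big(\sum_l\big\|u^+_{W_l}+S[W_l,W_l]u^-_{W_l}\big\|^2\Big)^{1/2}-O(p^{-1/4}\sqrt T).$$

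The last term is at most one for large $p$. Then (5) follows from $(a+1)^2\le2a^2+2$. □

In the blocks below, different windows carry independent words $t_l$, and

$$(q+k)_{W_l}+S[W_l,W_l](q-k)_{W_l}=Y_l\gamma(t_l)$$

for a linear map $Y_l$. If Lemma 4 applies to window $l$ with parameter $r_l$, then (5) and independence give

$$\mathcal E\le2\prod_ln^{1-r_l}. \tag{6}$$

### A.4 PROOF OF THEOREM 1

Take $s=\lceil11/\varepsilon\rceil$ and $\eta=s^{-3}$.

**Coordinates.** A *switch* is a pair consisting of a vertex and a label. For $e=(v,w)$ and $J\subseteq\Sigma$, the *clause* $c=(e,J)$ contains the switches

$$\{(v,\sigma):\pi_e(\sigma)\in J\}\ \cup\ \{(w,\sigma):\sigma\notin J\}.$$

Thus $1\le|c|\le2\Delta$. Each copy has a coordinate $(c,z)$ for every clause $c$ and switch $z\in c$. Let $\mathbf 1_c$ be the indicator vector of the coordinates of $c$ in a copy. Let $\Pi$ be the orthogonal projection onto the span of all these vectors.

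The window $W(e)$ consists of the coordinates of all clauses whose edge shares an endpoint with $e$, including $e$ itself. It has size at most $D$, and each coordinate lies in at most $2\Delta$ such windows. For a tuple, let $W_l$ be $W(e_l)$ in copy $l$. Pairwise independence gives the hypotheses of Lemma 5.

**Tokens.** Let $Z_e$ be the set of switches at the endpoints of $e$, identified with distinct elements of $\mathbb F_n$. A polynomial $\xi$ of degree below $s$ over $\mathbb F_n$ defines a word on $W(e)$. Its symbol at $(c,z)$ is $\xi(z)$ if $z\in Z_e$, and $0$ otherwise.

There is one token for each tuple and each choice of polynomials $\xi_1,\dots,\xi_T$. Let $g$ equal the encoded word of $\xi_l$ on $W_l$, and zero elsewhere. With $\lambda=\lceil8\Delta/\varepsilon\rceil$, define the main parts by

$$q+k=\Pi g,\qquad q-k=\lambda(I-\Pi)g.$$

Add one spare coordinate. Its key entry is $\lceil\sqrt T\rceil$, and its query entry is chosen to make $q^\top k=0$. Both entries are $O(\sqrt T)$. The tokens of one tuple form a block.

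We have $N=p^2n^{sT}$, so $n^{sT}\le N\le n^{(s+1)T}$. The construction takes polynomial time. Squared norms are $O(T)=O(\log N)$, and $d=O(Tp)\le N^\varepsilon$.

**The Yes case.** Let $\ell$ satisfy every edge, and call the switches $(v,\ell(v))$ *chosen*. Each clause contains exactly one chosen switch $z(c)$. Summing over the clauses of all copies, set

$$X=\sum_c\mathbf 1_c\big(\mathbf 1_{(c,z(c))}-\mathbf 1_c/|c|\big)^\top,\qquad S=(X+X^\top)/\lambda,$$

with $S=0$ on the spare coordinate. Then $\|S\|\le2\sqrt{2\Delta}/\lambda\le\varepsilon/2$. The corresponding gauge in Lemma 3 satisfies $\|A-I\|\le\varepsilon$ and is the identity on the spare coordinate.

Since $X\Pi=0$ and $X^\top(I-\Pi)=0$, the main part of $y$ is

$$\Pi g+Xg=\sum_cg_{(c,z(c))}\mathbf 1_c.$$

Given the tuple, this depends on $\xi_l$ only through its values at the two chosen switches of $Z_{e_l}$. The main part of $x$ therefore takes at most $p^2n^{2T}\le N^{3/s}$ values.

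Round the spare coordinate of $x$ to the nearest integer. This covers all pair sums with $C=O(N^{3/s}\sqrt T)\le N^{\varepsilon/2}$ centres. Lemma 1, with $\rho=O(\log N)$, gives every Yes claim for large $N$.

**The No case.** Fix any gauge. On the main coordinates put $Y=\Pi+\lambda S(I-\Pi)$. Windows are unions of clauses, so the local maps are $Y_l=Y[W_l,W_l]$. For each clause,

$$\sum_{z\in c}Y\mathbf 1_{(c,z)}=Y\mathbf 1_c=\mathbf 1_c.$$

Hence, for some $z\in c$, the restriction of $Y\mathbf 1_{(c,z)}$ to the coordinates of $c$ has norm at least $|c|^{-1/2}\ge1/D$. Call a switch *active* in a copy if this holds for some clause of that copy containing it. Every clause contains an active switch.

Fix a copy, and let $L_v$ be the set of active labels at $v$. For $e=(v,w)$, the clause $(e,L_w)$ contains no active switch at $w$. Thus some $\sigma\in L_v$ has $\pi_e(\sigma)\in L_w$.

Call $e$ *light* if $|L_v|+|L_w|<s$. Choosing each vertex's label uniformly from its list satisfies every light edge with probability at least $s^{-2}$. At most an $\eta s^2=1/s$ fraction of the edges are therefore light in this copy.

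If $e_l$ is not light in copy $l$, choose $s$ active switches in $Z_{e_l}$. Each supplies an exposed coordinate of $Y_l$. Their symbols are the values of $\xi_l$ at $s$ distinct points, so they are uniform on $\mathbb F_n^s$. Lemma 4 applies with $r_l=s$. For a light edge, take $r_l=0$.

A random tuple has at most $2T/s$ light edges in expectation, and at most $8T/s$ with probability at least $3/4$. By Lemma 5 and (6), at least half of the blocks satisfy

$$\mathcal E\le2n^{-(s-9)T}\le2N^{-1+10/s}\le\tfrac14N^{\varepsilon-1}. \tag{7}$$

Hence $\Lambda(A)\ge2N^{1-\varepsilon}$, and (3) gives the variance bound.

For the log-kernel bound, put $a=mN^{\varepsilon-1}\le1$. On a block satisfying (7), Lemma 2 and Markov's inequality give $\Pr(R\ge a)\le\sqrt{m\mathcal E/a}\le1/2$. Over all pairs, $R<a$ with probability at least $1/4$. Thus $\mathcal L_{\log}\ge\frac14\log^2a$. □

### A.5 PROOF OF THEOREM 2

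Order the tokens of Appendix A.4 arbitrarily. Let $\theta=O(\sqrt{\log N})$ be an integer with $\theta^2\ge(B+2)\log N$. Append two more spare coordinates:

$$\tilde q_i=(q_i,\theta,-\theta i),\qquad\tilde k_j=(k_j,\theta j,\theta).$$

The logits become $q_i^\top k_j+\theta^2(j-i)$. Thus $\kappa_{ii}=1$, while $\kappa_{ij}\le N^{-2}$ for $j<i$. In particular, $N\le\sum_{j\le i}\kappa_{ij}^2\le N+1$.

**The Yes case.** Extend the earlier gauge by $\operatorname{diag}(1/\zeta,\zeta)$. The new coordinates of the diagonal pair sums are $(\theta/\zeta,\theta/\zeta)+\zeta\theta i(1,-1)$. For small $\zeta$, those sums are still covered within $3/4$ by $C\le N^{\varepsilon/2}$ centres. Subadditivity of the root, and Lemma 1 for the diagonal law, give

$$\int\Big(\sum_{j\le i}\kappa_{ij}^2\varphi_{x_{ij}}^2\Big)^{1/2}\le\sqrt{2CN}+\sum_{j<i}\kappa_{ij}\le\sqrt{2CN}+1.$$

By (2), $\Gamma(A)\le(\sqrt{2CN}+1)^2/N\le N^\varepsilon$.

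**The No case.** Lemma 5 allows arbitrary values in three spare coordinates, so (7) still holds for at least half of the diagonal blocks. Therefore

$$\Lambda(A)\ge\frac{N}{N+1}\cdot2N^{1-\varepsilon}\ge N^{1-\varepsilon},$$

and (3) applies. □

### A.6 PROOF OF THEOREM 3

Put $\delta=\varepsilon/6$ and $\eta=\delta^3/8$. This fixes $\Delta$ and $D$. Then put $b=\lceil D/\delta\rceil$ and $s=4b$.

**Coordinates.** Each copy has a coordinate $(e,J)$ for every edge $e=(v,w)$ and every $J\subseteq\Sigma$. There are no spare coordinates. The *set* of this coordinate is $\pi_e^{-1}(J)$ at the left endpoint $v$, and $\Sigma\setminus J$ at the right endpoint $w$. The window of a vertex consists of the coordinates of its edges.

A *packing* at a vertex is a list of at most $s$ coordinates from its window, with repetitions allowed, such that each label belongs to at most $b$ of their sets. There are at most $(D+1)^s\le n$ packings. Index them by $[n]$, repeating some if necessary.

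A packing and a message $\xi\in\mathbb F_n^s$ define a word on the window. The symbol at coordinate $j$ is the sequence of those $\xi_i$ for which the $i$-th entry of the packing is $j$. The alphabet consists of all sequences of length at most $s$ over $\mathbb F_n$.

**Tokens.** A *query group* is a tuple together with a packing index at the left endpoint of each $e_l$. It has one query for each choice of $T$ messages. The query equals the $l$-th encoded word on the window of that endpoint in copy $l$, and zero elsewhere. *Key groups* use the right endpoints and the negatives of the encoded words.

Each side has $p^2n^T\le n^{2T}$ groups and $L=p^2n^{(s+1)T}$ vectors, counted with multiplicity. Thus $n^{sT}\le L\le n^{(s+2)T}$. The dataset lists the $L$ tokens $(0,k)$ and then the $L$ tokens $(q,0)$, so $N=2L$. The size, norm and dimension bounds follow as before.

A block is a query group times a key group. Under either law it has mass at least $n^{-4T}/4$. Queries are nonnegative and keys are nonpositive, so $\kappa\le1$ everywhere. On a block with disjoint windows, $\kappa=1$.

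**The Yes case.** Let $\ell$ satisfy every edge. Give coordinate $(e,J)$, where $e=(v,w)$, the diagonal gauge entry $1/\zeta$ if $\ell(w)\in J$, and $\zeta$ otherwise.

For small $\zeta$, the vector $Aq$ is within $1/4$ of its restriction to coordinates of the first kind. At $v$, these are the coordinates whose set contains $\ell(v)$. They account for at most $b$ entries of any packing, so the restrictions take at most $n^{bT}$ values per query group.

Similarly, $A^{-\top}k$ is within $1/4$ of its restriction to coordinates of the second kind. Their sets at $w$ contain $\ell(w)$, so the same count applies. Including the zero vectors, all pair sums are covered within $1/2$ by

$$C\le(n^{(b+2)T}+1)^2\le4L^{1/2+4/s}$$

centres. Since $4/s\le\delta$, Lemma 1 gives $\Gamma(A)\le N^{1/2+\varepsilon}$.

**The No case: long packings.** Fix any gauge and one copy. Call coordinate $j$ *usable* at its left endpoint if $S_{jj}\ge0$, and at its right endpoint otherwise. Let $r_v$ be the greatest length of a packing at $v$ made of usable coordinates. Call $e=(v,w)$ *light* if $r_v+r_w\le(1-\delta)s$. We show that at most a $\delta/2$ fraction of the edges are light.

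Let $\tau_v$ be the supremum of the total nonnegative weight that can be placed on usable coordinates at $v$, with each label covered by weight at most one. Multiplying such weights by $b$, rounding down and truncating the list shows that $r_v\ge\min(s,b\tau_v-D)$. On a light edge, therefore,

$$\tau_v+\tau_w\le4(1-\delta)+2D/b\le4-2\delta. \tag{8}$$

Both values are finite, so neither endpoint has a usable coordinate with empty set. It follows that $(e,\Sigma)$ is usable at $v$ and $(e,\emptyset)$ is usable at $w$. In particular, $\tau_v,\tau_w\ge1$.

By linear programming duality, each vertex with $0<\tau_v<\infty$ has a distribution $\mu_v$ on labels that gives mass at least $1/\tau_v$ to the set of every usable coordinate. Fix one such distribution per vertex, and choose arbitrary distributions at the other vertices.

On a light edge, let $\nu$ be the image of $\mu_v$ under $\pi_e$. Put $\alpha=1/\tau_v$ and $\beta=1-1/\tau_w\in[0,1)$. By (8),

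$$\alpha-\beta\ge\frac4{\tau_v+\tau_w}-1\ge\frac\delta2.$$

Every $(e,J)$ is usable at one endpoint. Hence

$$\nu(J)\ge\alpha\quad\text{or}\quad\mu_w(J)\le\beta\qquad\text{for every }J\subseteq\Sigma. \tag{9}$$

Order the labels by decreasing ratio $\mu_w/\nu$, omitting those where both vanish. Every prefix has $\mu_w$-mass at least its $\nu$-mass. Let $J$ be the first prefix with $\mu_w(J)>\beta$. By (9), both masses of $J$ are at least $\alpha$. Both masses of the preceding prefix are at most $\beta$. The last label of $J$ thus has mass at least $\delta/2$ under both distributions.

Drawing labels independently from the $\mu_v$ satisfies each light edge with probability at least $\delta^2/4$. The fraction of light edges is therefore at most $4\eta/\delta^2=\delta/2$.

**The No case: one block of small overlap.** Choose two independent uniform tuples, one for queries and one for keys. Their $2T$ windows are pairwise independent and satisfy the hypotheses of Lemma 5. At each window choose a longest usable packing, and let $U$ be the sum of the $2T$ lengths.

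An edge of a random tuple is light in its copy with probability at most $\delta$. The two tuples have the same marginals, so

$$\mathbb EU\ge(1-\delta)^2sT\ge(1-2\delta)sT.$$

Since $U\le2sT$, we have $U\ge(1-3\delta)sT$ with probability at least $\delta/2$. For large $p$, some choice satisfies both this inequality and the conclusion of Lemma 5. Consider its block, on which $\kappa=1$.

The local map is $I+S[W,W]$ on a query window $W$, and $-(I-S[W,W])$ on a key window. Every usable coordinate is exposed, because its diagonal entry has absolute value at least one. A usable packing of length $r$ places $r$ independent uniform message symbols on at most $s$ exposed coordinates. Lemma 4 and (6) give $\mathcal E\le2n^{2T-U}$. Consequently,

$$\Lambda(A)\ge\tfrac18n^{((1-3\delta)s-6)T}\ge\tfrac18L^{1-3\delta-8/s}\ge\tfrac18L^{1-5\delta}\ge N^{1-\varepsilon}$$

for large $N$. Equation (3) completes the proof. □

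### A.7 PROOF OF COROLLARY 1

Run the appropriate reduction with $\varepsilon/3$ in place of $\varepsilon$, and apply the supposed algorithm to obtain a gauge $A$. Form $\Lambda(A)$ from all blocks of the reduction on which $\kappa=1$.

In the Yes case, $\Lambda(A)\le\Gamma(A)\le N^{1-2\varepsilon/3}$. In the No case, the proofs above give $\Lambda(A)\ge N^{1-\varepsilon/3}$.

Each overlap, and also $\mathbb E\kappa^2$, is an average of polynomially many exponentials of nonpositive rational numbers, and is at least $N^{-2}$. Thus $\Lambda(A)$ can be computed within a factor two in polynomial time. For large $N$ this separates the two cases, which gives P = NP. □
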